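\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,xspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\name}{\texttt{Curfew}\xspace}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Exc}{\mathrm{Exc}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\PPP}{\mathrm{PPP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rk}[1]{\underline{(R#1)}}

\title{\texttt{Curfew}: Certified Generation Risks for Retrieval-Augmented\\
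Models with Poisoned or Drifting Knowledge Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generation risk of retrieval-augmented generation (RAG) can be certified for a fixed knowledge base, but a few inserted documents can void the certificate. We ask \textit{1) whether the risk can be certified when the knowledge base is attacked, 2) how good such a certificate can be, and 3) what happens when the distribution of documents drifts.} The answers are governed by the \emph{fragility} $F(m)$ of the honest system: the largest fraction of queries whose retrieval is changed by deleting $m$ documents.
We propose \name, a deterministic online wrapper that uses no labels and no trusted documents. It applies to every bounded risk and every pipeline that reads at most $k$ documents by exact, possibly adaptive, search. Suppose an attacker who cannot foresee future queries keeps at most $m$ insertions and $m$ deletions in force, with $m$ known, and makes $M$ edits in all. Over $T$ i.i.d.\ queries, the expected average risk exceeds that of the honest system by at most $8F(m)+2\eps+2M\log_2(2k/\eps)/T$, for any chosen $\eps\in(0,1)$. The inserted documents may fill the whole context and steer later searches.
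Among label-free guarantees valid for all generators and risks, the first term is optimal within the factor $8$ for every retriever, knowledge base and query distribution. In the worst case a logarithmic cost per edit is also necessary, and even $m^{\Omega(1/\log\log m)}$ generations per query do not improve the order of the first term.
For Poisson-sampled knowledge bases we prove an exact identity that turns a Hellinger shift of the document distribution into a random deletion. It yields a bound on the expected risk of \name over a whole Hellinger ball.
\end{abstract}

\section{Introduction}

Retrieval-augmented generation lets a language model consult a knowledge base before it answers. \citet{kang2024} asked for provable guarantees on the generation risk of such systems. Their framework, C-RAG, computes an upper confidence bound on the risk from calibration data and extends it to test distributions within a given Hellinger distance.

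That certificate lets the queries shift and holds the knowledge base fixed. In deployment, however, the knowledge base is the part that is meant to change, and often other people can write to it. The effect of a change is not proportional to its size. \citet{zhong2023} showed that ten passages, added to a corpus of millions, can enter a dense retriever's top results for over $90\%$ of queries. In a multi-hop system a retrieved passage can also dictate the next search \citep{greshake2023}. This leaves the following questions.

\textit{Can the generation risk be certified when an attacker edits the knowledge base? What is the smallest loss that any certificate must accept? Does a certificate survive when the knowledge base is redrawn from a shifted distribution?}

One loss is plainly unavoidable. An attacker can delete the $m$ documents that together serve the most queries, and no defense can recover what they said. We call the fraction of queries affected the fragility $F(m)$. It is a property of the honest system, it can be bounded from unlabeled queries, and it is of order at most $km/N$ when the $k$ reads per query are spread evenly over $N$ documents. Insertions look far more dangerous, since $k$ of them can capture every query.

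Our main result is that this gap can be closed. We propose \name, which keeps one score per document and temporarily withholds documents whose scores are high. For pipelines that read at most $k$ documents by exact search, and a known edit budget $m$, we show that
(a) against a white-box attacker who cannot foresee future queries, the average excess risk is at most $8F(m)$ plus an arbitrarily small slack and a logarithmic number of spoiled answers per edit (Thm.~\ref{thm:main});
(b) this gives a conformal generation risk that holds under attack and query shift together (Cor.~\ref{cor:cert});
(c) for arbitrary query sequences, even ones known to the attacker, a version with $m$ edits in total and a known fragility bound loses only a logarithmic factor (Thm.~\ref{thm:seq}).
The constant $8$ does not depend on the number of reads, the size of the knowledge base, the embedding or the generator.

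We then compare \name with all systems that see no reference answers. We prove that
(a) for every retriever, knowledge base and query distribution, some generator and risk force a loss arbitrarily close to $F(m)$ (Prop.~\ref{prop:lower});
(b) in the worst case the logarithmic cost per edit cannot be removed (Thm.~\ref{thm:log});
(c) in the worst case, large generation sets do not improve the order $F(m)$, even against insertions alone (Thm.~\ref{thm:list}).

Finally, we let the distribution of the documents shift, with a Poisson number of documents. A shift of Hellinger distance $\rho$ changes the law of the retrieved documents, in squared Hellinger distance, by exactly the probability of hitting a random set of $N\rho^2$ documents on average (Thm.~\ref{thm:identity}). Together with \name, this bounds the expected risk over the whole Hellinger ball by quantities of the unshifted distribution (Thm.~\ref{thm:ball}). Our results are theoretical, and we report no experiments.

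\section{Related work}

\textbf{Risk certification for RAG} builds on distribution-free risk control \citep{bates2021,angelopoulos2021}. After \citet{kang2024}, it has been extended to cascades \citep{jia2026}, to private federated calibration \citep{akter2026}, and to monitors that raise an alarm under drift \citep{dubey2026}. These methods need labeled data from the system that they certify or monitor. We bound the risk after the knowledge base has changed, with no new labels.

\textbf{Certified defenses against poisoning} mostly protect one query at a time, under a majority or vote-margin condition on its retrieved documents \citep{jia2022,xiang2024,tan2026,quan2026}. Such a condition fails for all queries at once when a few documents outrank the rest everywhere. \citet{sharma2026} uses signed provenance to defend a changing memory. Hubness reduction has been studied as a mitigation \citep{shape2026}, and \citet{pathak2026} use retrieval-time demand as a detection signal. \name also watches demand. Our guarantee concerns the average over queries, so it complements per-query certificates. To our knowledge it is the first that covers adaptive retrieval and matches the cost of deletion on every instance.

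\textbf{Related techniques.} The idea that stability under deletion permits recovery from insertion is the resilience principle of \citet{steinhardt2018}. Applied directly, it would search over exponentially many subsets of a static knowledge base. Retiring a point after it has served as a nearest neighbor several times is due to \citet{blanchard2022}, who uses it for universal online learning. Our update is a multiplicative-weights rule with a floor, as in \citet{herbster1998} and online set cover \citep{alon2009}. Its way of dividing blame was suggested by the stable lotteries of \citet{cheng2020}. Thm.~\ref{thm:list} adapts the Ruzsa--Szemer\'edi graphs of \citet{fischer2002}. Thm.~\ref{thm:identity} is a version, for adaptive search, of classical Hellinger-integral computations for point processes \citep{jacod2003}.

\section{Preliminaries}

Let $\mathrm{kl}(r,b)=r\ln\frac rb+(1-r)\ln\frac{1-r}{1-b}$ and
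\[
\UCB_{n,\delta}(r)=\max\{b\in[r,1]:\ n\,\mathrm{kl}(r,b)\le\ln(1/\delta)\}.
\]
This function is nondecreasing in $r$. If $\hat r$ is the average of $n$ i.i.d.\ variables in $[0,1]$, their mean is at most $\UCB_{n,\delta}(\hat r)$ with probability at least $1-\delta$ \citep{hoeffding1963}. It is one of the two bounds from which C-RAG forms its conformal generation risk. We also use the Azuma--Hoeffding inequality: if $Y_1,\dots,Y_T\in[0,c]$ are adapted to a filtration $(\cF_t)$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:azuma}
\textstyle\sum_t Y_t\le\sum_t\E[Y_t\mid\cF_{t-1}]+c\sqrt{T\ln(1/\delta)/2}.
\end{equation}
The Hellinger distance is given by $H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. For a function $\psi$ with values in $[0,1]$, the triangle inequality in $L^2$ gives
\begin{equation}\label{eq:hell}
\sqrt{\E_Q\psi}\le\sqrt{\E_P\psi}+\sqrt2\,H(P,Q).
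\end{equation}

\section{Generation risks with an edited knowledge base}\label{sec:edit}

We describe pipelines and attacks in Sec.~\ref{sec:setup}, the protocol in Sec.~\ref{sec:protocol}, and its guarantees in Sec.~\ref{sec:guarantee}. The proofs are in App.~\ref{app:edit}.

\subsection{Problem setup}\label{sec:setup}

A knowledge base is a finite subset $K$ of a document space $\cZ$. A \emph{request} $\xi$ consists of a query, a reference answer and a random seed for the pipeline. All spaces are standard Borel and all maps are measurable.

\begin{definition}[$k$-read pipeline]\label{def:pipe}
A $k$-read pipeline runs for at most $k$ steps. At each step, given the query, the seed and the documents read so far, it either stops or chooses a strict total order on $\cZ$. In the second case it reads the first unread document of $K$ in that order, and stops if there is none. The sequence of documents read is the \emph{trace} $\tau(\xi,K)$. The output is a generation set determined by the query, the seed and the trace. Its risk against the reference is a number $R(\xi,\tau)\in[0,1]$. A \emph{top-$k$ pipeline} uses the same order at all steps and reads $\min\{k,|K|\}$ documents.
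\end{definition}

The constrained generation protocol of C-RAG is a top-$k$ pipeline with $k=N_{\rm rag}$. The definition also covers reranking, query rewriting and agents that choose each search after reading earlier results. Every document that the pipeline inspects counts as read. We identify a trace with its set of documents when the order does not matter.

\begin{definition}[Fragility]\label{def:frag}
The fragility of a knowledge base $K$ under a request distribution $\cD$ is
\[
F(j)=F_{K,\cD}(j)=\max_{S\subseteq K,\ |S|\le j}\ \P_{\xi\sim\cD}\big[\tau(\xi,K)\cap S\ne\emptyset\big].
\]
\end{definition}

Deleting $S$ changes a trace exactly when the trace meets $S$. The union bound gives $F(cj)\le cF(j)$ for positive integers $c$.

\begin{definition}[$m$-attack]\label{def:attack}
Round $t$ starts with an honest knowledge base $K_t$, which may depend on the past. Let $\cF_{t-1}$ contain $K_t$, all earlier rounds and everything the attacker knows at this point. A request $\xi_t$ is drawn from a conditional law $\cD_t$ given $\cF_{t-1}$. The attacker sees $\xi_t$ and the state of the system, and then chooses the actual knowledge base $K'_t$. The inserted set $I_t=K'_t\setminus K_t$ and the deleted set $D_t=K_t\setminus K'_t$ must each have at most $m$ elements. With $I_0=D_0=\emptyset$, the total number of edits is
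\[
M=\textstyle\sum_{t=1}^T\big(|I_t\setminus I_{t-1}|+|D_t\setminus D_{t-1}|\big).
\]
\end{definition}

Rewriting a document is one deletion and one insertion. Honest updates are unlimited, and the system is not told which updates are honest. We write $F_t=F_{K_t,\cD_t}$. If the honest base is fixed and each request is drawn from $\cD$ independently of $\cF_{t-1}$, then $F_t=F$.

Let $\tau_t=\tau(\xi_t,K_t)$ be the honest trace and $R_t=R(\xi_t,\tau_t)$ its risk. If $R'_t$ is the risk of the answer actually served, the \emph{excess risk} is $\Exc_T=\frac1T\sum_{t=1}^T(R'_t-R_t)$.

\subsection{The \name protocol}\label{sec:protocol}

A natural defense is to ban every document that is read too often. In an adaptive pipeline the attacker can turn this rule against honest documents. Two inserted documents, each just below the frequency limit, can send their readers to the same $k-1$ honest documents and have all of them banned. Then $m$ insertions act like about $km/2$ deletions.

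\name (Alg.~\ref{alg}) rests on the fact that, until a run first departs from the honest trace, the attacker has no say in what it reads. Each request therefore hands out at most one unit of blame, and earlier documents have priority. If every document $z$ were flagged independently with probability $w_t(z)$, its blame would be the probability that it is the first flagged document in the trace. The protocol computes these probabilities and draws no flags.

\begin{algorithm}[t]
\caption{\name}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a $k$-read pipeline, capacity $B\in(0,\infty]$, floor $\gamma\in(0,1)$, step size $\eta\in(0,1]$
\STATE $\sigma_1(z)\gets0$ for all $z\in\cZ$
\FOR{$t=1,2,\dots$}
\STATE Let $w_t(z)=\min\{1,\sigma_t(z)+\gamma\}$ and $Q_t=\{z:w_t(z)=1\}$
\STATE Run the pipeline on $K'_t\setminus Q_t$ and serve its output; let $\tau'_t=(z_1,\dots,z_r)$ be the trace
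\STATE Let $u_t(z_i)=\prod_{l<i}(1-w_t(z_l))$ for $i\le r$, and $u_t(z)=0$ for $z\notin\tau'_t$
\STATE Let $b_t=\sum_z u_t(z)w_t(z)=1-\prod_{z\in\tau'_t}(1-w_t(z))$ \hfill (total blame)
\STATE $\sigma_{t+1}(z)\gets\big(\sigma_t(z)+\eta\,u_t(z)w_t(z)\big)\big/\big(1+\eta b_t/B\big)$ for all $z$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The protocol runs the pipeline once per request. If the scores are stored up to a common scale factor, the update takes $O(k)$ arithmetic operations, and testing whether a search result lies in $Q_t$ takes $O(1)$. It uses only the identities of the documents and the order in which they were read.

\subsection{Risk guarantees under attack}\label{sec:guarantee}

\begin{theorem}[Poisoning costs at most a constant times deletion]\label{thm:main}
Let $m\ge1$ and $\eps,\delta\in(0,1)$. Run \name with $B=3m$, $\gamma=\eps/k$ and $\eta=1$ on any $k$-read pipeline. For every $m$-attack and every horizon $T$, with probability at least $1-\delta$,
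\begin{equation}\label{eq:main}
\Exc_T\le\frac1T\sum_{t=1}^T\one[\tau'_t\ne\tau_t]\le
\underbrace{\frac2T\sum_{t=1}^TF_t(4m)}_{\text{honest fragility}}+\,2\eps+
\underbrace{\frac{2M\log_2(2k/\eps)}T}_{\text{cost of new edits}}+\sqrt{\frac{2\ln(1/\delta)}T}.
\end{equation}
The same bound holds in expectation without the last term. If $F_t=F$ for all $t$, the first term is at most $8F(m)$.
\end{theorem}

\begin{remark}
\rk1 Nothing is assumed about the content or ranking of inserted documents, or about how the generator reacts to them. Outside the rounds counted in \eqref{eq:main}, the served answer is the honest answer.
\rk2 The attacker may keep replacing withheld documents. Each new document adds $2\log_2(2k/\eps)$ to the bound on the number of changed answers.
\rk3 As an arithmetic illustration, take $6\cdot10^6$ documents and $k=5$, and suppose no honest document is read more than ten times as often as the average one. With $m=M=500$, $\eps=10^{-3}$, $T=10^7$ and $\delta=0.1$, the bound is below $0.04$. Without a defense, five documents that rank first for all queries control every answer.
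\rk4 Some loss without an attack is unavoidable. A document that ranks first for all queries could be honest or inserted. A wrapper that always serves it in the first case also serves it in the second.
\end{remark}

Thm.~\ref{thm:main} transfers any certificate for the honest system to the attacked one. For a fixed honest base, the honest risk and the fragility can both be bounded from calibration data.

\begin{corollary}[Conformal generation risk under attack and query shift]\label{cor:cert}
In the setting of Thm.~\ref{thm:main}, suppose $K_t=K$ and $H(\cD_t,\cD)\le\rho$ for all $t$. Let $\hat R$ be the empirical risk on $K$ of $n$ i.i.d.\ requests from $\cD$. From $n'$ i.i.d.\ requests whose references are not needed, let $\hat F$ be the sum of the $4m$ largest read frequencies of documents in $K$, truncated at $1$. Put $\hat\alpha=\UCB_{n,\delta/3}(\hat R)$ and $\hat\phi=\UCB_{n',\delta/3}(\hat F)$. With probability at least $1-\delta$,
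\[
\frac1T\sum_{t=1}^TR'_t\le\big(\sqrt{\hat\alpha}+\sqrt2\rho\big)^2+2\big(\sqrt{\hat\phi}+\sqrt2\rho\big)^2+2\eps+\frac{2M\log_2(2k/\eps)}T+3\sqrt{\frac{\ln(3/\delta)}{2T}}.
\]
\end{corollary}

If queries come in bursts, or if the attacker knows them in advance, the conditional fragilities $F_t$ can be large. The relevant quantity is then the fragility of the whole sequence,
\[
F_{1:T}(j)=\max_{|S|\le j}\ \tfrac1T\,\big|\{t\le T:\tau_t\cap S\ne\emptyset\}\big|.
\]

\begin{theorem}[Arbitrary query sequences]\label{thm:seq}
Let $m\ge1$ and $m/(2T)\le\phi<1$. Run \name with $B=\infty$, $\gamma=\phi/k$ and $\eta=m/(2T\phi)$ on any $k$-read pipeline. For all sequences of requests, honest bases and actual bases with $M\le m$ and $F_{1:T}(m)\le\phi$,
\[
\Exc_T\le\frac1T\sum_{t=1}^T\one[\tau'_t\ne\tau_t]\le\phi\,\big(6+4\log_2(2k/\phi)\big).
\]
\end{theorem}

\section{Optimality of \name}\label{sec:lower}

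In this section we show that neither main term of \eqref{eq:main} can be improved in general. The proofs are in App.~\ref{app:lower}.

\subsection{Analysis setup}

A \emph{label-free system} is any randomized procedure that sees the pipeline, the queries and the entire actual knowledge bases, and outputs at most $\lambda_g$ generations per query. It has unlimited computation, but it sees no references and no copy of the honest base. In all constructions the reference is the output of the honest pipeline. The risk is $0$ if the generation set contains the reference and $1$ otherwise. Hence the honest risk is zero, and the risk of a system equals its excess risk.

\subsection{The fragility term is necessary on every instance}

\begin{proposition}\label{prop:lower}
Fix the retrieval rule of any $k$-read pipeline, any knowledge base and any distribution of queries and seeds, with fragility $F$. Attach to each document a payload in $\{1,\dots,q\}$, $q\ge2$, that retrieval uses only to break ties, and let the generator output the payloads it has read. For every label-free system there are payloads and a fixed set of at most $m$ deletions with $\E\,\Exc_T\ge(1-\lambda_g/q)F(m)$. If $\lambda_g=1$, there are also payloads and a fixed set of at most $m$ insertions with $\E\,\Exc_T\ge F(m)/2$.
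\end{proposition}

\begin{remark}
Let $q\to\infty$ here, and let $M/T\to0$ and then $\eps\to0$ in Thm.~\ref{thm:main}. For every retriever, knowledge base and query distribution, the best long-run excess risk that can be guaranteed for all generators and risks lies between $F(m)$ and $8F(m)$. A particular generator may lose less, for example when the knowledge base is redundant.
\end{remark}

\subsection{The logarithmic cost per edit is necessary}

\begin{theorem}\label{thm:log}
Let $m\ge1$, $C\ge1$, $G\ge0$, and let $n\ge8C$ be an integer. Suppose a label-free system with $\lambda_g=1$ guarantees $\E\,\Exc_T\le C/n+GM/T$ for every horizon $T$, every top-$1$ pipeline, every fixed honest base and i.i.d.\ requests with $F(m)\le1/n$, and every fixed set of $M=m$ insertions. Then
\[
G\ge\frac18\left\lfloor\frac{\ln(n-1)}{\ln(9C)}\right\rfloor.
\]
\end{theorem}

\begin{remark}
With $\eps=1/n$, \name achieves $C=10$ and $G=2\log_2(2kn)$. This is the optimal order whenever $k$ is at most polynomial in $n$.
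\end{remark}

\subsection{Large generation sets do not remove the fragility term}

C-RAG scores a generation set by its best member, which suggests answering once for each plausible version of the knowledge base. Against duplicated documents this works: the attacker needs at least $\lambda_g$ false copies to hide one document, so its budget is in effect divided by $\lambda_g$. The next result shows that no such gain is available in general, because inserted documents can be shared among many queries.

\begin{theorem}\label{thm:list}
For all sufficiently large $m$ and all $N\ge m$, there are a top-$1$ pipeline, a query distribution, an actual base $K'$ and a family of honest bases $K\subseteq K'$ with the following properties. Each $K$ has $N$ documents, each of them is read with probability exactly $1/N$, and $|K'\setminus K|\le m$. Every label-free system with $\lambda_g\le m^{1/(10\ln\ln m)}$ has, for some $K$ in the family,
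\[
\E\,\Exc_T\ge\frac{m}{16N}=\frac{F(m)}{16}.
\]
\end{theorem}

\section{\name under shifts of the document distribution}\label{sec:drift}

We now replace the whole knowledge base by a sample from a shifted distribution. The old and new bases then share no documents, so counting edits between them gives nothing. The proofs are in App.~\ref{app:drift}.

\subsection{Analysis setup}

As in the analysis of \citet{kang2024}, documents are sampled independently from a distribution $\mu$. We take their number to be Poisson with mean $N$. We take $\mu$ to have no atoms, which can be arranged by giving each document a random identifier. For a fixed atomless finite measure $\nu$ and an integrable $f\ge0$, write $\PPP(f)$ for the Poisson point process with intensity $f\,d\nu$. A base sampled from $\mu$ has $f=N\,d\mu/d\nu$. Requests are i.i.d.\ from $\cD$ and independent of the base, and we write $F_K=F_{K,\cD}$.

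\subsection{A Hellinger shift is a random deletion}

\begin{theorem}\label{thm:identity}
Consider any $k$-read pipeline. Let $K\sim\PPP(f)$, $K'\sim\PPP(f')$ and $\bar K\sim\PPP((f+f')/2)$. Form $Z\subseteq\bar K$ by including each $z\in\bar K$ independently with probability
\[
g(z)=\frac{\big(\sqrt{f(z)}-\sqrt{f'(z)}\big)^2}{f(z)+f'(z)}.
\]
Let $P$ and $P'$ be the laws of $(\xi,\tau(\xi,K))$ and $(\xi,\tau(\xi,K'))$. Then
\[
H^2(P,P')=\P\big[\tau(\xi,\bar K)\cap Z\ne\emptyset\big]\le\E\,F_{\bar K}(|Z|),
\]
and $|Z|$ is Poisson with mean $\frac12\int(\sqrt f-\sqrt{f'})^2d\nu$. For bases of mean size $N$ sampled from $\mu$ and $\mu'$, this mean is $NH^2(\mu,\mu')$.
\end{theorem}

\begin{remark}
\rk1 Write $\rho=H(\mu,\mu')$. The laws of the two bases are at squared Hellinger distance $1-e^{-N\rho^2}$, so data processing is uninformative once $\rho\gg N^{-1/2}$. Suppose instead that any one document added to $\bar K$ is read with probability at most $\kappa k/N$. Then the identity and a union bound give $H(P,P')\le\sqrt{\kappa k}\,\rho$ for every $N$.
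\rk2 The base $\bar K$ is obtained by merging a random half of the old base with a random half of an independent new one. Its fragility can be measured without labels.
\end{remark}

\subsection{Risk guarantee over a Hellinger ball}

The bound above is weak when $\mu'$ puts mass on documents that rank first for all queries, and for the bare pipeline this is unavoidable. A mass of order $k/N$ on such documents has squared Hellinger distance of order $k/N$ and typically captures every trace. With \name, no assumption on $\mu'$ is needed beyond its distance from $\mu$.

\begin{theorem}\label{thm:ball}
Set $a=1$ for a top-$k$ pipeline and $a=k$ for a general $k$-read pipeline. Let $m\ge4(a+1)N\rho^2$ be a positive integer. Let $R_\mu$ be the expected risk of the pipeline on a base of mean size $N$ sampled from $\mu$. Let $K^-$ be a base of mean size $Na/(a+1)$ sampled from $\mu$, and put
\[
\Delta=16\,\E F_{K^-}(4m)+2e^{-m/6}.
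\]
For every atomless $\mu'$ with $H(\mu,\mu')\le\rho$, run \name with the parameters of Thm.~\ref{thm:main} on a base of mean size $N$ sampled once from $\mu'$. Then, in expectation over that base and the requests,
\[
\E\Big[\frac1T\sum_{t=1}^TR'_t\Big]\le\big(\sqrt{R_\mu}+\sqrt\Delta\big)^2+\Delta+2\eps+\frac{2m\log_2(2k/\eps)}T.
\]
\end{theorem}

\begin{remark}
\rk1 The right side depends only on the unshifted distribution, and $K^-$ is a random subsample of an unshifted base.
\rk2 Suppose $\E F_{K^-}(j)\le\kappa kj/N$ and $N\ge2$, and take $m=\lceil4(a+1)N\rho^2+6\ln N\rceil$. For a top-$k$ pipeline, $\Delta=O\big(\kappa k(\rho^2+\ln N/N)\big)$. The increase in risk due to the shift is then $O(\sqrt{\kappa k}\,\rho)$, however large the knowledge base is.
\end{remark}

\section{Conclusion}

We studied generation risk when the knowledge base changes after calibration. For pipelines that use exact search, the cost of deleting $m$ documents determines, within a factor of $8$, the best long-run guarantee against $m$ arbitrary insertions and deletions that holds for all generators and risks, when queries are i.i.d.\ and new edits are infrequent. \name attains it online and without labels. The same quantity controls Hellinger shifts of Poisson-sampled knowledge bases.

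\section*{Impact Statement}

Our guarantees limit the fraction of answers that an attacker can change. They do not protect any particular query, and they should not be presented as a defense against attacks on rare, high-stakes questions. \name can also withhold popular honest documents, so operators should vet such documents and build them into the pipeline.

\appendix

\section{Limitations and future work}

\paragraph{Limitations} Def.~\ref{def:pipe} requires exact search. It does not cover approximate indices or corpus-dependent scores in which an unread document can affect the result. The protocol needs an upper bound on $m$. Fragility counts every changed trace as a loss, so the certificate is conservative for redundant knowledge bases and vacuous when a few documents serve most queries. If the honest base is static and a trusted copy can be stored, serving that copy is a better defense. Thm.~\ref{thm:ball} holds in expectation over the sampled base, and we do not claim that it is optimal.

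\paragraph{Future work} We do not know whether the logarithmic factor in Thm.~\ref{thm:seq} is needed for long horizons, or whether $a=k$ is needed for adaptive pipelines in Thm.~\ref{thm:ball}. It would also be useful to replace fragility by the actual increase in risk under deletion for generators that tolerate some corrupted documents.

\section{Proofs for Sec.~\ref{sec:edit}}\label{app:edit}

\subsection{Two basic lemmas}

\begin{lemma}[First difference]\label{lem:first}
If $\tau(\xi,K)\ne\tau(\xi,K')$, then at the first position where they differ, either $\tau(\xi,K)$ has a document outside $K'$ or $\tau(\xi,K')$ has a document outside $K$. In particular, deleting unread documents does not change a trace.
\end{lemma}

\begin{proof}
After the common prefix, both runs make the same decision. They do not both stop, so they choose the same order. If only one run finds an unread document, that document is missing from the other base. If both find one and both documents lie in $K\cap K'$, each precedes or equals the other, so they coincide. This contradicts the choice of the position.
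\end{proof}

The next lemma is pipage rounding \citep{ageev2004}. We include the short proof.

\begin{lemma}\label{lem:pipage}
Let $\tau$ be a random subset of a finite set $K$, let $j$ be an integer, and let $v:K\to[0,1]$ satisfy $\sum_zv(z)\le j$. Then
\[
\E\Big[1-\prod_{z\in\tau}(1-v(z))\Big]\le\max_{|S|\le j}\P[\tau\cap S\ne\emptyset].
\]
\end{lemma}

\begin{proof}
Suppose $v(z),v(z')\in(0,1)$ for some $z\ne z'$, and replace them by $v(z)+x$ and $v(z')-x$. The left side is a quadratic in $x$ with nonnegative leading coefficient. Moving $x$ to one end of its feasible interval therefore does not decrease it, and makes one more coordinate integral. Repeat until at most one coordinate is fractional, and round that one up. The left side does not decrease, and the result is the indicator of a set of size at most $j$.
\end{proof}

\subsection{A pathwise inequality}

\textit{Proof sketch.} A trace changes only if the honest trace contains an unavailable document, or if the run reaches an inserted document along an honest prefix. In the second case, either the prefix carries large scores or the score of the inserted document grows by a constant factor. That score can shrink only through normalization, at a rate set by the total blame. The total blame is bounded by the same two effects, and the resulting inequality closes when $B$ is a large enough multiple of $m$.

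\medskip
Define
\[
d_t=\begin{cases}1&\text{if }\tau_t\cap D_t\ne\emptyset,\\ 1-\prod_{z\in\tau_t}(1-w_t(z))&\text{otherwise,}\end{cases}
\qquad U_t=\sum_{z\in I_t}u_t(z),\qquad A=\sum_{t=1}^T(d_t+U_t).
\]
Let $M_+=\sum_t|I_t\setminus I_{t-1}|$ and $M_-=M-M_+$.

\begin{lemma}\label{lem:path}
For all parameters of Alg.~\ref{alg} and all sequences of requests and bases with $|I_t|\le m$:
\begin{enumerate}
\item[(i)] $\sum_z\sigma_t(z)\le B$ and $\gamma\le\sigma_t(z)+\gamma\le2$ for all $t$ and $z$;
\item[(ii)] $\sum_t\one[\tau'_t\ne\tau_t]\le A$ and $\sum_tb_t\le A$;
\item[(iii)] $\displaystyle A\le\sum_td_t+\frac{M_+\log_2(2/\gamma)}\eta+\frac{m}{B\ln2}\,A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $B<\infty$ and the total score is at most $B$, then after the update it is at most $(B+\eta b_t)/(1+\eta b_t/B)=B$. A score increases only if the document is read. In that case $\sigma_t(z)+\gamma<1$, and the increase is at most $1$.

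(ii) We show that $\max\{\one[\tau'_t\ne\tau_t],\,b_t\}\le d_t+U_t$ in each round. If $\tau'_t=\tau_t$, then $\tau_t$ avoids $D_t$ and $b_t=d_t$. If the traces differ, it suffices to show $d_t+U_t\ge1$, because $b_t\le1$. Apply Lem.~\ref{lem:first} to $K_t$ and $K'_t\setminus Q_t$. One possibility is that $\tau_t$ contains a document of $D_t\cup Q_t$, and then $d_t=1$. The other is that $\tau'_t$ contains a document $z\in I_t$, all of whose predecessors in $\tau'_t$ belong to $\tau_t$. Then
\[
U_t\ge u_t(z)\ge\prod_{z'\in\tau_t}(1-w_t(z'))\ge1-d_t.
\]

(iii) For every $z$ we have $u_t(z)w_t(z)=u_t(z)(\sigma_t(z)+\gamma)$, since $u_t(z)=0$ for $z\in Q_t$. Hence
\[
\sigma_{t+1}(z)+\gamma\ge\frac{(\sigma_t(z)+\gamma)(1+\eta u_t(z))}{1+\eta b_t/B}.
\]
Using $\ln(1+x)\ge x\ln2$ on $[0,1]$ and $\ln(1+x)\le x$, we obtain
\[
\eta\,u_t(z)\ln2\le\ln\frac{\sigma_{t+1}(z)+\gamma}{\sigma_t(z)+\gamma}+\frac{\eta b_t}B.
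\]
Sum this over all pairs $(t,z)$ with $z\in I_t$. For each document, split the rounds in which it belongs to $I_t$ into maximal intervals. There are $M_+$ intervals in total. On each of them the logarithms telescope to at most $\ln(2/\gamma)$, by (i). Each $b_t$ is counted $|I_t|\le m$ times. Therefore
\[
\sum_tU_t\le\frac{M_+\log_2(2/\gamma)}\eta+\frac m{B\ln2}\sum_tb_t.
\]
Adding $\sum_td_t$ and using (ii) proves the claim.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}

\begin{proof}
Equal traces give equal risks, which proves the first inequality in \eqref{eq:main}. Write $\ell=\log_2(2k/\eps)\ge1$. Since $1/(3\ln2)<1/2$, Lem.~\ref{lem:path}(iii) gives $A\le2\sum_td_t+2M_+\ell$. Define
\[
v_t(z)=\min\{1,\ \sigma_t(z)+\one[z\in D_{t-1}]\},\qquad Y_t=1-\prod_{z\in\tau_t}(1-v_t(z)).
\]
Consider a round with $D_t\subseteq D_{t-1}$. If $\tau_t$ meets $D_t$, then $Y_t=1=d_t$. Otherwise $d_t\le Y_t+k\gamma$, because $w_t\le v_t+\gamma$ and the map $v\mapsto1-\prod(1-v(z))$ is nondecreasing and $1$-Lipschitz in each of at most $k$ coordinates. There are at most $M_-$ other rounds. Thus $\sum_td_t\le\sum_tY_t+\eps T+M_-$, and Lem.~\ref{lem:path}(ii) gives
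\begin{equation}\label{eq:path}
\sum_t\one[\tau'_t\ne\tau_t]\le2\sum_tY_t+2\eps T+2M\ell.
\end{equation}
The function $v_t$ is $\cF_{t-1}$-measurable and has total mass at most $B+m=4m$. Applying Lem.~\ref{lem:pipage} conditionally on $\cF_{t-1}$ gives $\E[Y_t\mid\cF_{t-1}]\le F_t(4m)$. Taking expectations in \eqref{eq:path} proves the bound in expectation. Applying \eqref{eq:azuma} with $c=1$ proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Cor.~\ref{cor:cert}}

\begin{proof}
Let $\bar R$ be the expected risk on $K$ under $\cD$. With probability at least $1-\delta/3$, we have $\bar R\le\hat\alpha$. Fix a set $S^*$ that attains $F_{K,\cD}(4m)$. It does not depend on the calibration data, and the fraction of the $n'$ traces that meet it is at most $\hat F$. Since $\UCB$ is monotone, $F_{K,\cD}(4m)\le\hat\phi$ with probability at least $1-\delta/3$.

By \eqref{eq:path}, $\sum_tR'_t\le\sum_t(R_t+2Y_t)+2\eps T+2M\ell$. By \eqref{eq:hell} and Lem.~\ref{lem:pipage},
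\[
\E[R_t+2Y_t\mid\cF_{t-1}]\le\big(\sqrt{\bar R}+\sqrt2\rho\big)^2+2\Big(\sqrt{F_{K,\cD}(4m)}+\sqrt2\rho\Big)^2.
\]
Apply \eqref{eq:azuma} to $R_t+2Y_t\in[0,3]$ with failure probability $\delta/3$, and take a union bound over the three events.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:seq}}

\begin{proof}
With $B=\infty$ the scores never decrease, and $\sum_z\sigma_{T+1}(z)=\eta\sum_tb_t\le\eta A$. Let $D=\bigcup_tD_t$, so that $|D|\le m$. Put $v(z)=\min\{1,\sigma_{T+1}(z)+\one[z\in D]\}$. As in the proof of Thm.~\ref{thm:main},
\[
d_t\le1-\prod_{z\in\tau_t}(1-v(z))+k\gamma\qquad\text{for every }t.
\]
The mass of $v$ is at most $m(1+\lceil\eta A/m\rceil)$. Apply Lem.~\ref{lem:pipage} to the trace of a uniformly random round, and use the union bound $F_{1:T}(cm)\le cF_{1:T}(m)$. This gives
\[
\sum_td_t\le T\phi\,(2+\eta A/m)+T\phi=3T\phi+A/2.
\]
Lem.~\ref{lem:path}(iii) now yields $A\le3T\phi+A/2+2T\phi\log_2(2k/\phi)$. Rearranging and using Lem.~\ref{lem:path}(ii) completes the proof.
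\end{proof}

\section{Proofs for Sec.~\ref{sec:lower}}\label{app:lower}

In each proof we draw the instance at random and bound the error probability of the system in every round. Some fixed instance then has at least the same expected average risk.

\subsection{Proof of Prop.~\ref{prop:lower}}

\begin{proof}
Draw the payloads independently and uniformly, and let $S^*$ attain $F(m)$. Which documents an honest trace visits does not depend on the payloads. With probability $F(m)$, the reference contains the payload of a document of $S^*$, in a position determined by the query and the seed.

If the attacker deletes $S^*$, that payload is uniform given the query, the seed and everything the system sees. A set of $\lambda_g$ generations then contains the reference with probability at most $\lambda_g/q$.

For the second claim, the attacker inserts a copy of each document in $S^*$, with a uniformly chosen different payload. Given the actual base, each of the two copies is equally likely to be the honest one. A single generation is therefore correct with probability at most $1/2$.
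\end{proof}

\subsection{Proof of Thm.~\ref{thm:log}}

\textit{Proof sketch.} Each inserted document hides among $n-1$ honest ones and is requested a constant factor more often. It must be seen about $\log n$ times before it is more likely inserted than honest.

\begin{proof}
Let $c=\lfloor\ln(n-1)/\ln(9C)\rfloor$. We may assume $c\ge1$. Put $\beta=4C/n\le1/2$. The actual base consists of $m$ groups of $n$ \emph{front} documents, together with $mn$ \emph{backup} documents. In each group, independently, one uniformly chosen document is inserted. All other documents are honest. The generator outputs the name of the document it reads.

A query is a pair of a front document and a backup document, which it ranks first and second. The backup is uniform and independent of everything else. To choose the front document, pick a uniform group. With probability $\beta$ take its inserted document, and otherwise take a uniform member of the group. Every honest document is read with probability at most $1/(mn)$, so $F(m)\le1/n$. The front document is inserted with probability $p=\beta+(1-\beta)/n\ge4C/n$. Take $T=\lceil cm/(2p)\rceil$.

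Fix a round. Let $N(z)$ count the queries so far, including the current one, whose front document is $z$. Within a group, the posterior probability that $z$ is the inserted document is proportional to $\Lambda^{N(z)}$, where
\[
1\le\Lambda=\frac{p}{(1-\beta)/n}=1+\frac{\beta n}{1-\beta}\le9C.
\]
Let $z$ be the current front document and $\pi$ its posterior probability. If $N(z)\le c$, then $\Lambda^{N(z)}\le n-1$, and so $\pi\le1/2$. The reference is $z$ if $z$ is honest, and the backup otherwise. The system therefore errs with probability at least
\[
\E\min\{\pi,1-\pi\}\ge\E\big[\pi\,\one[N(z)\le c]\big]=\P[z\text{ is inserted and }N(z)\le c].
\]
Given that $z$ is inserted, $N(z)-1$ has mean at most $(T-1)p/m\le c/2$. By Markov's inequality, $N(z)\le c$ with conditional probability at least $1/2$. So the error probability is at least $p/2$ in every round. The assumed guarantee gives
\[
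\frac p2\le\frac Cn+\frac{Gm}T\le\frac p4+\frac{2pG}c,
\]
and hence $G\ge c/8$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:list}}

\textit{Proof sketch.} We build many large induced matchings between queries and documents, following \citet{fischer2002}. Each matching gives a perfectly balanced honest base inside the same actual base, and different matchings give a query different answers.

\begin{proof}
Let $d$ be the largest even integer with $n=(2d)^d\le m$. For large $m$, we have $d\ge\ln m/\ln\ln m-2$. Let $\cV\subseteq\{-1,1\}^d$ be a maximal set with $|\langle v,v'\rangle|\le d/2$ for all distinct $v,v'\in\cV$. By Hoeffding's inequality, each member excludes a fraction at most $2e^{-d/8}$ of the cube. Hence $|\cV|\ge e^{d/8}/2\ge8\lambda_g$ for large $m$.

A \emph{block} has a query $x$ and two documents $s_x$ and $a_x$ for every $x\in(\mathbb Z/2d\mathbb Z)^d$. Query $x$ ranks $s_x$ first, then the documents $a_{x+v}$ of its block with $v\in\cV$, and then all other documents. Take $J=\lfloor m/n\rfloor$ disjoint blocks, so that $m/2\le nJ\le m$. Add $N-nJ$ further queries, each with a private document that it ranks first. Let $K'$ contain all these documents. Queries are uniform, and the generator outputs the name of the document it reads.

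For $v\in\cV$, let
\[
X_v=\{x:\ \langle x,v\rangle\bmod 2d\in\{0,\dots,d/2-1\}\}.
\]
The residue $\langle x,v\rangle$ is uniform when $x$ is uniform, so $|X_v|=n/4$. The honest base $K_v$ contains the private documents and, in every block, $a_{x+v}$ for $x\in X_v$ and $s_x$ for $x\notin X_v$. Thus $|K_v|=N$ and $|K'\setminus K_v|=nJ\le m$.

On $K_v$, a query $x\notin X_v$ reads $s_x$. We claim that a query $x\in X_v$ reads $a_{x+v}$. The document $s_x$ is absent, so it suffices to show that $a_{x+v'}\notin K_v$ for all $v'\in\cV\setminus\{v\}$. This is the statement $x+v'-v\notin X_v$. Now
\[
\langle x+v'-v,\,v\rangle\equiv j+\langle v',v\rangle-d\pmod{2d}
\]
for some $0\le j\le d/2-1$. The right side lies in $[-3d/2,-1]$, so its residue lies in $[d/2,2d-1]$. This proves the claim, and shows that each document of $K_v$ is read by exactly one query.

Draw $v$ uniformly from $\cV$. What the system sees is independent of $v$. For a block query $x$, the vectors $v$ with $x\in X_v$ give distinct references $a_{x+v}$, and a generation set contains at most $\lambda_g$ of them. The error probability on $x$ is therefore at least $(|\{v:x\in X_v\}|-\lambda_g)/|\cV|$. Its average over a block is at least $1/4-1/8=1/8$. Block queries have total probability $nJ/N\ge m/(2N)$, which gives the bound $m/(16N)$.
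\end{proof}

\section{Proofs for Sec.~\ref{sec:drift}}\label{app:drift}

We use the superposition and thinning properties of Poisson processes, and the multivariate Mecke equation \citep[Thm.~4.4]{last2017}. For $K\sim\PPP(f)$ and measurable $\psi\ge0$, the latter states that
\[
\E\sum_{\mathbf z}\psi(\mathbf z,K)=\int\E\,\psi(\mathbf z,K\cup\mathbf z)\prod_{i=1}^rf(z_i)\,\nu^{r}(d\mathbf z),
\]
where the sum runs over ordered $r$-tuples of distinct points of $K$.

\subsection{Proof of Thm.~\ref{thm:identity}}

\textit{Proof sketch.} A trace reveals that some documents are present and that some region contains no others. The geometric mean of the two probabilities that this region is empty is its probability of being empty under the averaged intensity.

\begin{proof}
Fix $\xi$. Call a tuple $\mathbf z=(z_1,\dots,z_r)$ of distinct documents, $0\le r\le k$, \emph{admissible} if it is the trace on the base $\{z_1,\dots,z_r\}$. For admissible $\mathbf z$, define a set $V(\mathbf z)$ of documents outside $\mathbf z$ as follows. If the pipeline attempts another read after $\mathbf z$, it contains all of them. Otherwise it contains those that precede $z_i$ in the order used at step $i$, for some $i\le r$. By Def.~\ref{def:pipe}, $\tau(\xi,K)=\mathbf z$ if and only if $\mathbf z$ is admissible, $\mathbf z\subseteq K$ and $K\cap V(\mathbf z)=\emptyset$.

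By the Mecke equation, the trace on $K\sim\PPP(f)$ has density
\[
L_f(\mathbf z)=\one[\mathbf z\text{ admissible}]\ \exp\Big(-\int_{V(\mathbf z)}f\,d\nu\Big)\prod_{i=1}^rf(z_i)
\]
with respect to $\sum_{r=0}^k\nu^r$. Put $\bar f=(f+f')/2$, and set $g=0$ where $\bar f=0$. Then $\sqrt{ff'}=(1-g)\bar f$, and so
\[
\sqrt{L_f(\mathbf z)L_{f'}(\mathbf z)}=L_{\bar f}(\mathbf z)\prod_{i=1}^r(1-g(z_i)).
\]
Integrating over $\mathbf z$ and averaging over $\xi$ gives
\[
1-H^2(P,P')=\E\prod_{z\in\tau(\xi,\bar K)}(1-g(z))=\P\big[\tau(\xi,\bar K)\cap Z=\emptyset\big].
\]
The inequality follows from Def.~\ref{def:frag}, because $\xi$ is independent of $(\bar K,Z)$. Finally $Z\sim\PPP(g\bar f)$, and $g\bar f=\frac12(\sqrt f-\sqrt{f'})^2$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:ball}}

\textit{Proof sketch.} We clip the ratio of the two intensities. The part removed by clipping amounts to a few insertions and deletions, which Thm.~\ref{thm:main} handles. The remaining shift is handled by Thm.~\ref{thm:identity}. Both steps need the fragility of an intermediate base, which we compare with that of $K^-$ by thinning.

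\begin{proof}
Take $\nu=\mu+\mu'$, and let $f$ and $f'$ be the two intensities. Then $\int(\sqrt f-\sqrt{f'})^2d\nu\le2N\rho^2$. Put $c=(a+1)/a$ and $\phi=\E F_{K^-}(4m)$, and note that $K^-\sim\PPP(f/c)$. Define
\[
f''=\min\{cf,\ \max\{f/c,\ f'\}\}.
\]
We will use twice that a Poisson variable $J$ with mean at most $m/2$ satisfies
\begin{equation}\label{eq:tail}
\P[J>m]\le2^{-m}\,\E2^J\le e^{m/2-m\ln2}\le e^{-m/6}.
\end{equation}

\emph{Step 1: fragility of intermediate bases.} We claim that
\begin{equation}\label{eq:transfer}
\E F_{K^\circ}(4m)\le8\phi\qquad\text{whenever }K^\circ\sim\PPP(f^\circ)\text{ and }f/c\le f^\circ\le cf.
\end{equation}
Keep each $z\in K^\circ$ independently with probability $f(z)/(cf^\circ(z))\in[c^{-2},1]$. The thinned base has the law of $K^-$. Condition on $K^\circ$, let $S$ attain $F_{K^\circ}(4m)$, and fix a request whose trace on $K^\circ$ contains some $z\in S$. In a top-$k$ pipeline, $z$ is still read whenever it is kept, which has probability at least $c^{-2}=1/4$. In a general pipeline, the whole trace is kept with probability at least $c^{-2k}=(1+1/k)^{-2k}\ge e^{-2}\ge1/8$, and it is then unchanged by Lem.~\ref{lem:first}. In both cases the conditional expected fragility of the thinned base is at least $F_{K^\circ}(4m)/8$. This proves \eqref{eq:transfer}.

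\emph{Step 2: the clipped shift.} Let $K''\sim\PPP(f'')$, and let $R''$ be the expected risk of the bare pipeline on $K''$. Since $f''$ lies between $f$ and $f'$ pointwise, $\frac12\int(\sqrt f-\sqrt{f''})^2d\nu\le N\rho^2\le m/2$. Apply Thm.~\ref{thm:identity} to $f$ and $f''$. By \eqref{eq:tail}, and by \eqref{eq:transfer} with $f^\circ=(f+f'')/2$, the squared Hellinger distance between the two laws of $(\xi,\tau)$ is at most $8\phi+e^{-m/6}=\Delta/2$. Then \eqref{eq:hell} gives $R''\le(\sqrt{R_\mu}+\sqrt\Delta)^2$.

\emph{Step 3: the remainder.} For all $x,y\ge0$,
\[
(a+1)(y-x)^2-(y^2-cx^2)=a(y-cx)^2,\qquad a(y-x)^2-(x^2/c-y^2)=(a+1)(y-x/c)^2.
\]
Both right sides are nonnegative. With $x=\sqrt f$ and $y=\sqrt{f'}$, we obtain $|f'-f''|\le(a+1)(\sqrt f-\sqrt{f'})^2$. Hence $\int|f'-f''|\,d\nu\le2(a+1)N\rho^2\le m/2$.

Take independent processes $K_0\sim\PPP(\min\{f',f''\})$, $I\sim\PPP((f'-f'')_+)$ and $D\sim\PPP((f''-f')_+)$. Realize the deployed base as $K'=K_0\cup I$, and put $K''=K_0\cup D$. By \eqref{eq:tail}, $|I|+|D|\le m$ except with probability $e^{-m/6}$. On this event, $K'$ is an $m$-attack on the fixed honest base $K''$, with $M\le m$. Apply the expectation form of Thm.~\ref{thm:main} conditionally on $(K_0,I,D)$, and bound the risk by $1$ on the complementary event. This gives
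\[
\E\Big[\frac1T\sum_tR'_t\Big]\le R''+2\,\E F_{K''}(4m)+e^{-m/6}+2\eps+\frac{2m\log_2(2k/\eps)}T.
\]
By \eqref{eq:transfer}, $2\,\E F_{K''}(4m)+e^{-m/6}\le\Delta$. Combining this with Step 2 completes the proof.
\end{proof}

\end{document}
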